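# Feedback and the computational complexity of identifying conductance-based models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether feedback is needed to identify a neuron with unknown ion channel kinetics. We consider discrete-time conductance-based models whose channels are arbitrary finite Markov schemes with Lipschitz rates and bounded Lipschitz currents. The current noise is Gaussian, its variance and the capacitance are known, and the voltage is measured exactly in sweeps from a common initial state. Under an explicit fast-sampling condition, we prove that voltage-clamp with one fixed finite gain identifies every such model in polynomial time. The result is a predictor that reproduces the law of the unclamped voltage, under a given bounded stimulus protocol, to any prescribed accuracy in total variation. No channel library, initial guess or persistency of excitation is required. Conversely, unless parity with noise can be learned in polynomial time, no polynomial-time method achieves this for the same class with open-loop inputs of any amplitude or with low-gain feedback, even to constant accuracy.

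*Keywords:* Nonlinear system identification; Closed-loop identification; Computational complexity; Voltage-clamp; Neuronal models.

## 1 Introduction

Fitting a conductance-based model is easy when the kinetics of its ion channels are known. The membrane current is then linear in the remaining parameters [13]. Burghi, Schoukens and Sepulchre [8] proved that least squares is consistent in this case, given a contracting output feedback and persistency of excitation. The kinetics of a new cell are rarely known, however, and estimating them makes the problem nonconvex.

Previous work on unknown kinetics takes several forms. Identifiability analysis [21] describes what ideal data determine. Adaptive observers [9] converge globally in the conductances and locally in the kinetic parameters. Universal approximators [7] and neural differential equations [2] dispense with a channel library, but are trained by local search. To our knowledge, none of these methods is guaranteed to succeed in polynomial time.

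The role of feedback is also unsettled. Hodgkin and Huxley [12] relied on it, and [6,8] argue that its design is part of the identification problem. Yet many methods use only open-loop, or *current-clamp*, recordings [2,18]. We know of no theorem showing that this makes the problem harder.

This paper settles both questions for Markov channel models, under the assumptions on noise, measurement and sampling stated in Section 3.

- **Feedback suffices (Theorem 1).** Voltage-clamp with gain $c/t_s$, where $c$ is the capacitance and $t_s$ the sampling period, yields in polynomial time a model that predicts the unclamped response to a given stimulus protocol. The gain and the sampling period stay fixed as the required error tends to zero.
- **Feedback is needed (Theorem 2).** If learning parity with noise is hard, no polynomial-time method does the same in open loop or with low gain. This holds even if each experiment is designed from the outcomes of the previous ones.

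The starting point is the observation of [8] that a neuron is best identified through its inverse. The inverse is a state-affine system [20], and an ideal clamp would evaluate it on any voltage waveform. In learning theory such an evaluation is called a *membership query*. Queries make weighted automata and hidden Markov models learnable [1,3,14,15], whereas noisy parity obstructs learning from passive samples [17]. The closest result is that of Golowich, Liu and Shetty [11], who learn low-rank sequence models from approximate queries. Section 4.2 adapts their method, and we claim little novelty for that step.

Two obstacles separate those results from neurons, and removing them is our main contribution. First, a clamp does not implement a query. Noise displaces the voltage at every sample, which leaves a bias that averaging cannot remove. We show that the bias can be removed at polynomial cost. Second, an open-loop experimenter is not passive. The input can drive the voltage in any direction, and a hardness proof must defeat every such input.

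Both theorems are complexity results. The polynomial in Theorem 1 has a large degree, and the identified model is a predictor rather than a list of channels. The hard neurons of Theorem 2 are artificial and do not have the independent gates of Hodgkin and Huxley. Unlike [8], we assume Gaussian noise and repeated sweeps.

Section 2 collects two tools. Section 3 defines the models and the identification problem. Section 4 solves the problem with feedback, and Section 5 proves its hardness without high-gain feedback. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $a_{j:k}=(a_j,\dots,a_k)$, which is empty if $j>k$. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert norm, or the induced matrix norm, and $\|\cdot\|_1$ is used likewise. Total variation distance is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. The letter $C$ denotes an absolute constant that may change between lines.

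Algorithms represent real numbers with polynomially many bits, but we argue with exact reals. Rounding is harmless here: every linear system we solve has eigenvalues bounded below by an inverse polynomial, and every simulated voltage is conditionally Gaussian with unit variance.

### 2.1 Gaussian recursions

Consider

$$v_{k+1}=v_k+u_k-f_k(v_{1:k})+e_k,\qquad 0\le k<H,\quad v_0=0,\tag{1}$$

where the $e_k$ are independent standard Gaussian variables and $u_k$ is generated by a causal, possibly randomized, rule. Let $P$ be the law of $(u,v)$, and let $P'$ be the law obtained by replacing $f_k$ with $f'_k$. With $\delta_k=f_k(v_{1:k})-f'_k(v_{1:k})$, the likelihood ratio is

$$\frac{dP'}{dP}=\exp\Big(\sum_k\delta_ke_k-\tfrac12\sum_k\delta_k^2\Big).\tag{2}$$

**Lemma 1.** *For every $t>0$:*

1. $\mathrm{TV}(P,P')\le P(\max_k|\delta_k|>t)+Ht$;
2. $\mathrm{TV}(P,P')^2\le\frac14E\sum_k\delta_k^2$;
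3. $P(\sum_k\delta_k^2>40)\le2\,\mathrm{TV}(P,P')+0.01$.

*Proof.* While the two paths agree, give them the same input and couple their next steps maximally. They separate at step $k$ with conditional probability at most $|\delta_k|$, which proves (1). Part (2) is Pinsker's inequality.

For (3), call the likelihood ratio $L$. Then $P(L<1/2)\le2E(1-L)_+=2\,\mathrm{TV}(P,P')$. Also $\sqrt L\exp(\sum\delta_k^2/8)$ has mean one, so $P(L\ge1/2,\ \sum\delta_k^2>40)\le\sqrt2\exp(-5)<0.01$. ∎

### 2.2 Learning parity with noise

For $S\subseteq\{1,\dots,d\}$ and $s\in\{\pm1\}^d$, let $\chi_S(s)=\prod_{j\in S}s_j$. An *example* of $S$ is a pair $(s,y)$, where $s$ is uniform and $y$ is $\chi_S(s)$ with its sign flipped independently with probability $1/4$.

**Conjecture (LPN).** *No randomized algorithm running in time polynomial in $d$ recovers every $S$ from independent examples with probability at least $1/2$.*

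This is a standard assumption in cryptography. The best known algorithms take time $2^{O(d/\log d)}$ [4]. Theorem 1 does not use the conjecture.

## 3 Conductance-based models with unknown kinetics

### 3.1 Markov channel models

We consider neurons of the form

$$c\,\frac{v_{k+1}-v_k}{t_s}=u_k-i_k+e_k,\qquad x_{k+1}=M(v_k)x_k,\qquad i_k=g(v_k)^\top x_k.\tag{3}$$

Here $u_k$ is the applied current and the $e_k$ are independent $\mathcal N(0,\sigma^2)$ variables. The probability vector $x_k\in\mathbb R^n$ gives the occupancy of the channel states. The column-stochastic matrix $M(v)$ contains the transition probabilities, and $g(v)$ contains the currents carried by the states. The functions $M$ and $g$ are unknown and have no parametric form.

**Assumption 1.** The constants $c$ and $\sigma>0$ are known, and the voltage is measured exactly. Data are collected in sweeps of $H$ samples with independent noise. All sweeps start from the same state $(v_0,x_0)$, with $x_0$ unknown.

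From now on, currents are measured in units of $\sigma$, and voltages are measured from $v_0$ in units of $\sigma t_s/c$. The voltage then obeys (1), with $i_k$ in place of $f_k$. A physical feedback gain $\gamma$ becomes the dimensionless gain $\Gamma=\gamma t_s/c$.

**Assumption 2.** The number $n$ is known, as are constants $G,\lambda,\eta$ and $1\le D\le H$ such that, for all real $v,v'$,

$$\|g(v)\|_\infty\le G,\quad\|g(v)-g(v')\|_\infty\le\lambda|v-v'|,\quad\|M(v)-M(v')\|_1\le\eta|v-v'|.\tag{4}$$

Moreover, $x_0$ lies in a set $X$ of probability vectors that is invariant under every $M(v)$, and

$$\|M(a_k)\cdots M(a_1)(x-x')\|_1\le\exp(1-k/D)\,\|x-x'\|_1\tag{5}$$

for all $x,x'\in X$, $k\le H$ and $a\in\mathbb R^k$.

An upper bound on $n$ is enough, since unused states can be added. Inequality (5) always holds with $D=H$. If the internal dynamics is contracting, $D$ can be taken to be its memory, however long the sweep.

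**Assumption 3 (Fast sampling).** With $\Lambda=\lambda+6G\eta D$,

$$\eta\le\tfrac1{50}D^{-9/8},\qquad\Lambda\le\tfrac1{10}D^{-1/2}.\tag{6}$$

To interpret (6), return briefly to physical units. Let $t_sL$ be the Lipschitz constant of $M$, let $i_{\max}$ and $\bar g$ bound the size and slope of $g$, and let $\tau=Dt_s$. Then

$$\eta D^{9/8}=\frac{L\sigma}{c}\,\tau^{9/8}t_s^{7/8},\qquad\Lambda D^{1/2}=\frac{\bar g+6i_{\max}L\tau}{c}\,(\tau t_s)^{1/2}.$$

Thus (6) holds for all small enough $t_s$, even under the white-noise scaling $\sigma\propto t_s^{-1/2}$. The threshold involves neither $n$ nor the required accuracy.

**Example 1.** Take a Hodgkin–Huxley type model as in [8], with currents $\bar g_jm_j^{\alpha_j}h_j^{\beta_j}(v-\nu_j)$ and time constants in $[t_s,\tau_{\max}]$. Clip the voltage to a physiological window in the rates and driving forces.

Each Euler-discretized gate is the open probability of a two-state subunit. Hence $m_j^{\alpha_j}h_j^{\beta_j}$ is the probability that $\alpha_j+\beta_j$ independent subunits are all open. Counting the open subunits gives a chain with $(\alpha_j+1)(\beta_j+1)$ states. Stacking these chains and a one-state leak, with weights proportional to $\bar g_j$, gives (3).

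Let $X$ be the set of probability vectors with these block weights, and let $q=\max_j(\alpha_j+\beta_j)$. Coupling the subunits bounds the contraction factor in (5) by $\min\{1,q\exp(-kt_s/\tau_{\max})\}$. So (5) holds with $D=\min\{H,\ \tau_{\max}\max(1,\ln q)/t_s\}$. The number of channels, the exponents and the gating functions may all be unknown.

### 3.2 The inverse system

The current produced by a voltage waveform $a\in\mathbb R^k$ is

$$f_k(a)=g(a_k)^\top M(a_{k-1})\cdots M(a_1)M(0)x_0,\qquad f_0=g(0)^\top x_0.\tag{7}$$

Thus $i_k=f_k(v_{1:k})$, and the neuron is exactly the recursion (1).

**Lemma 2.** *Under Assumption 2, there are $\theta_l\ge0$ with $\sum_l\theta_l\le\Lambda$ such that, for $k<H$,*

$$|f_k(a)-f_k(a')|\le\sum_{j=1}^k\theta_{k-j}|a_j-a'_j|.\tag{8}$$

*Moreover, for $1\le W<k$,*

$$|f_k(a)-f_W(a_{k-W+1:k})|\le2G\exp(1-(W-1)/D).\tag{9}$$

*Proof.* Change one coordinate at a time and use (4)–(5). This gives (8) with $\theta_0=\lambda$ and $\theta_l=G\eta\exp(1-(l-1)/D)$ for $l\ge1$. Note that $\sum_{l\ge0}\exp(1-l/D)\le6D$. The two currents in (9) apply the same $W-1$ matrices to two elements of $X$. ∎

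### 3.3 The identification problem

A *stimulus protocol* is a causal, possibly randomized, rule for choosing inputs with $|u_k|\le U$. Examples are zero input, random current steps, and the current from a simulated surrounding circuit. Let $P$ be the law of one sweep under the protocol.

A *model* is a family of functions $\hat f_k$. Substituting it in (1), under the same protocol, gives a free-running simulation with law $\hat P$. The problem is to find a model for which $\mathrm{TV}(P,\hat P)$ is small. This is a simulation criterion rather than a one-step criterion. It controls the probability of every event in a sweep, including every pattern of spikes.

## 4 Identification under feedback

All clamp experiments in this section use the law

$$u_k=r_k-v_k,\tag{10}$$

with a reference $r$ fixed before each sweep. In physical units, this is the static output feedback of [8] with $\gamma=c/t_s$.

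### 4.1 Replaying a waveform through a noisy clamp

Under (10) we have $v_{k+1}=r_k-i_k+e_k$. No causal controller can cancel $e_k$, so averaging sweeps only estimates a smoothed version of $f_k$. However, the clamp errors are observed. We regress the current on them and evaluate the regression at zero error.

Fix $k<H$ and $a\in\mathbb R^k$. Suppose that rough estimates $\tilde f_0,\dots,\tilde f_{k-1}$ are available, with

$$\sum_{j<k}\big(\tilde f_j-f_j(a_{1:j})\big)^2\le1.\tag{11}$$

Use $r_j=a_{j+1}+\tilde f_j$ for $j<k$, and $r_j=0$ afterwards. A sweep yields the clamp error $\xi=v_{1:k}-a$ and the measurement

$$y=v_k+u_k-v_{k+1}=f_k(a+\xi)-e_k,$$

in which $e_k$ is independent of $\xi$.

For real $z,z'$, let $\varrho(z,z')=t+t^3/3$ with $t=\min(|z|,|z'|)$ if $zz'>0$, and let $\varrho(z,z')=0$ otherwise. Define

$$K(\xi,\xi')=\prod_{j=1}^k\big(1+\kappa\varrho(\xi_j,\xi'_j)\big),\qquad\kappa=D^{-5/4}/640.$$

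From $N$ sweeps $(\xi^t,y^t)$, form the matrix $\mathbf K=[K(\xi^t,\xi^{t'})]$ and the kernel regression estimate [19]

$$\tilde f_k=\mathbf 1^\top(\mathbf K+I)^{-1}(y^1,\dots,y^N)^\top.\tag{12}$$

**Lemma 3.** *Under Assumptions 1–3 and (11),*

$$E\big(\tilde f_k-f_k(a)\big)^2\le C(1+G^2)\,D\exp(4k/D)\,N^{-1/9}.$$

*Proof.* See Appendix A.1.

The exponent of $N$ does not depend on $k$, although the regression has $k$ variables. This is what makes the following result possible.

**Proposition 1.** *Let Assumptions 1–3 hold. For any $k<H$, $a\in\mathbb R^k$ and $\delta,p\in(0,1)$, the value $f_k(a)$ can be measured under (10) with error at most $\delta$, with probability at least $1-p$. The number of sweeps and the computing time are polynomial in $H,G,1/\delta,1/p$.*

*Proof.* Let $W=\lceil1+D(1+\ln(4(1+G)/\delta))\rceil$. By (9), at the cost of an error $\delta/2$, we may assume $k\le W$. Then $\exp(k/D)\le C(1+G)/\delta$.

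Compute $\tilde f_0,\dots,\tilde f_k$ in turn by (12), with fresh sweeps for each. As long as all earlier errors are at most $W^{-1/2}$, condition (11) holds. By Lemma 3 and Chebyshev's inequality, a polynomial $N$ makes the next error at most $\min\{\delta/2,W^{-1/2}\}$, except with probability $p/(W+1)$. A union bound finishes the proof. ∎

### 4.2 A predictor built from spliced waveforms

Replaying recorded voltages under feedback is known as action potential clamp [16]. We replay *splices*, which join the beginning of one recording to the end of another.

Let $v^1,\dots,v^m$ be recorded sweeps. For $1\le j\le k<H$ and $\nu\in\mathbb R$, define $m\times m$ matrices by

$$[A_{k,j}(\nu)]_{p'p}=f_k(v^p_{1:j-1},\nu,v^{p'}_{j+1:k}),\qquad[B_{k,j}]_{p'p}=f_k(v^p_{1:j},v^{p'}_{j+1:k}).$$

Let $\hat A_{k,j}$ and $\hat B_{k,j}$ be estimates of these matrices, and let $\mu>0$. Given a waveform $a$, put $\alpha_0=(1,0,\dots,0)^\top$, and let $\alpha_1,\dots,\alpha_{k-1}\in\mathbb R^m$ minimize

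$$\sum_{j=1}^{k-1}\Big(\|\hat A_{k,j}(a_j)\alpha_{j-1}-\hat B_{k,j}\alpha_j\|^2+\mu^2\|\alpha_j\|^2\Big).\tag{13}$$

The predicted current is

$$\hat f_k(a_{1:k})=\alpha_0^\top\hat A_{k,k}(a_k)\alpha_{k-1}.\tag{14}$$

This is a linear least squares computation. As in [11], the coefficients are fitted jointly over the whole waveform, which keeps errors from growing exponentially.

For the analysis, define for $0\le j<k$

$$z_j(a)=M(a_j)\cdots M(a_1)M(0)x_0,\qquad q_{k,j}(a)^\top=g(a_k)^\top M(a_{k-1})\cdots M(a_{j+1}).$$

Let $Z_j$ and $Q_{k,j}$ be the $n\times m$ matrices with columns $z_j(v^p)$ and $q_{k,j}(v^p)$. We say that $a$ is *covered* if, for all $1\le j<k<H$,

$$z_j(a)=Z_j\alpha_j^*,\qquad q_{k,j}(a)=Q_{k,j}\beta_{k,j}$$

for some vectors $\alpha_j^*$ and $\beta_{k,j}$ of norm at most one.

**Lemma 4.** *Suppose $a$ is covered and all the matrices in (13)–(14) are estimated to within $\mu$ in spectral norm. Then $|\hat f_k(a_{1:k})-f_k(a_{1:k})|\le5k\mu$ for $1\le k<H$.*

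*Proof.* See Appendix A.2.

**Lemma 5.** *If $v^1,\dots,v^m,v$ are independent and identically distributed, then $v$ is covered with probability at least $1-2nH^2/(m+1)$.*

*Proof.* See Appendix A.3.

Neither lemma involves the conditioning of $Z_j$ or $Q_{k,j}$. This is why no persistency of excitation is needed.

### 4.3 Polynomial-time identification

**Theorem 1.** *Let Assumptions 1–3 hold, and fix a stimulus protocol with bound $U$ and an accuracy $\varepsilon\in(0,1)$. There is an algorithm that records $\lceil8nH^2/\varepsilon\rceil$ sweeps under the protocol, performs all other sweeps under the feedback (10), and returns a model with*

$$E\,\mathrm{TV}(P,\hat P)\le\varepsilon.$$

*The number of sweeps, the computing time, and the time needed to evaluate the model are polynomial in $n,H,G,U,1/\varepsilon$.*

*Proof.* Set

$$m=\lceil8nH^2/\varepsilon\rceil,\quad\mu=\frac{\varepsilon}{20H^2},\quad\delta=\frac\mu m,\quad V=H(U+G+4/\varepsilon).$$

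The algorithm has three steps.

1. Record $v^1,\dots,v^m$ under the protocol.
2. Cover $[-V,V]$ with a grid of spacing $\delta$. Use Proposition 1 to measure $f_0$, the entries of every $B_{k,j}$, and the entries of every $A_{k,j}(\nu)$ at the grid points. Require error at most $\delta/2$ in each, with total failure probability at most $\varepsilon/4$.
3. Define $\hat A_{k,j}(\nu)$ elsewhere by the nearest grid point. Return (14), together with the measured $f_0$.

There are $O(H^2m^2V/\delta)$ measurements, so the costs are polynomial.

Suppose all the measurements succeed. By (8) and $\Lambda\le1$, every entry is then accurate to $\delta$ for $|\nu|\le V$. Hence every matrix is accurate to $m\delta=\mu$.

Let $v$ be a fresh sweep under the protocol. By Lemma 5, it fails to be covered with probability at most $\varepsilon/4$. Since $\max_k|v_k|\le H(U+G)+\sum_k|e_k|$, Markov's inequality shows that it leaves $[-V,V]$ with probability at most $\varepsilon/4$.

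Outside these three failure events, Lemma 4 gives $|\hat f_k(v_{1:k})-f_k(v_{1:k})|\le5H\mu$ for all $k$. Apply Lemma 1(1) conditionally on the data, and average. This gives $E\,\mathrm{TV}(P,\hat P)\le3\varepsilon/4+5H^2\mu=\varepsilon$. ∎

## 5 Identification without high-gain feedback

We now let the experimenter choose, before each sweep, any controller $u_k=\pi_k(v_{1:k})$ that can be evaluated in polynomial time. The choice may depend on all earlier sweeps and on random bits. The controller has *gain at most $\Gamma$* if

$$|\pi_k(a)-\pi_k(a')|\le\Gamma\max_j|a_j-a'_j|\qquad\text{for all }k,a,a'.$$

There is no limit on amplitude. Open-loop inputs have gain $0$, and the clamp (10) has gain $1$.

**Theorem 2.** *Suppose a randomized algorithm runs in time polynomial in $n$ and $H$, and uses only controllers of gain at most $H^{-6/7}$. Suppose that, for every neuron satisfying Assumptions 1–3 with $G\le1$, it returns a model that can be evaluated in polynomial time and satisfies $E\,\mathrm{TV}(P,\hat P)\le1/100$ for the zero stimulus. Then the LPN conjecture is false.*

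### 5.1 A family of hard neurons

We construct a neuron for each $S\subseteq\{1,\dots,d\}$, with $d$ large. Its channel reads $d$ signs from the fine structure of the voltage, and then passes a small current whose direction is their parity over $S$. The parameters, which we have not optimized, are

$$T=d^{108},\quad T'=d^{98},\quad\Delta=d^{52},\quad\theta=d^{-95},\quad I_0=d^{-62},\quad H=d^{17}(d+1)T.\tag{15}$$

Note that $H^{-6/7}\le1/T$.

A sweep consists of $d^{17}$ *rounds*. Each round consists of $d$ *reading blocks* followed by one *output block*, all of length $T$. The channel has a time counter, a register with values in $\{+1,-1,0\}$, and $d$ identical subunits with states in $\{+1,-1,0\}$. Only the number of subunits in each state is stored, so $n\le3(H+1)(d+1)^2$. Each round starts with the register at $+1$, and each block starts with all subunits at $0$.

- **Reading.** During the last $T'$ steps of a reading block, each subunit in state $0$ moves independently to state $\pm1$ with probability $\theta\max\{0,\pm\sin(\pi v_k/\Delta)\}$. It then stays there until the block ends.
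- **Updating.** Suppose that reading block $j$ ends with all subunits in the same state $s\ne0$. Then the register is multiplied by $s$ if $j\in S$, and is unchanged if $j\notin S$. In every other case the register is set to $0$.
- **Conducting.** During the output block, states with register $\pm1$ carry the current $g_\pm(v)=I_0\,\mathrm{sat}(v/H\pm1)$, where $\mathrm{sat}$ clips to $[-2,2]$. No other state carries current.

The currents are Ohmic for $|v|\le H$. Assumption 2 holds with

$$G=2I_0,\qquad\lambda=I_0/H,\qquad\eta=7d\theta/\Delta=7d^{-146},\qquad D=H.$$

Indeed, one subunit has Lipschitz constant at most $2\pi\theta/\Delta$, and deterministic updates do not increase the $1$-norm. We have $\eta H^{9/8}=O(d^{-17/4})$ and $\Lambda H^{1/2}=O(d^{-19})$. Thus Assumption 3 holds for large $d$, and Theorem 1 applies to these neurons.

Given the voltages, let $p_j^\pm$ be the probability that a subunit ends reading block $j$ in state $\pm1$. Define the *sign* of the block as $s_j=\mathrm{sign}(p_j^+-p_j^-)$, with ties broken by a fair coin. Let

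$$A=\prod_{j=1}^d\max\{p_j^+,p_j^-\}^d.$$

With probability $A$, every block $j$ is read unanimously as $s_j$. Some block is read unanimously as $-s_j$ with probability at most $d2^{-d}$. In all other cases the register ends at $0$. Hence, in the output block,

$$\big|i_k-A\,g_{\chi_S(s)}(v_k)\big|\le2I_0\,d\,2^{-d}.\tag{16}$$

The amplitude $A$ does not depend on $S$. This is the purpose of requiring unanimity. With a single subunit, the experimenter could dither the voltage during block $j$ and learn from the amplitude whether $j\in S$.

### 5.2 Reduction from learning parity with noise

The first lemma says that a controller of low gain cannot choose the signs.

**Lemma 6.** *For every controller of gain at most $1/T$ and every history preceding a reading block, each value of the block's sign has conditional probability within $d^{-2}$ of $1/2$.*

*Proof.* Index the voltages of the block by $l=0,\dots,T$, and let $\varphi_l=\Delta\min\{1,2l/T\}$. No ionic current flows in the block. The processes $v$ and $v+\varphi$ are therefore Gaussian recursions whose drifts differ, along any path, by at most $2\Delta/T+\Delta/T$. By Lemma 1(2), their laws are within $\frac32\Delta/\sqrt T=\frac32d^{-2}$.

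During the last $T'$ steps, $\varphi_l=\Delta$. Adding $\varphi$ thus exchanges $p_j^+$ and $p_j^-$, so the probabilities of the two signs differ by at most $\frac32d^{-2}$. ∎

The next two lemmas say that experiments reveal no more than examples of $S$ do, and that an accurate model reveals $S$.

**Lemma 7.** *Given examples of $S$ and a controller of gain at most $1/T$, one can generate, in expected polynomial time, a sweep whose law is within $2^{-\Omega(d)}$ of that of neuron $S$ in total variation.*

*Proof.* See Appendix A.4.

**Lemma 8.** *Suppose we are given examples of $S$ and a model that can be evaluated in polynomial time. If $\mathrm{TV}(P,\hat P)\le1/25$ for neuron $S$ and the zero stimulus, then $S$ can be recovered in expected polynomial time with probability $1-o(1)$.*

*Proof.* See Appendix A.5.

*Proof of Theorem 2.* Given examples of an unknown $S$, run the identification algorithm and answer its experiments by Lemma 7. There are polynomially many sweeps, so the law of the whole interaction is within $2^{-\Omega(d)}$ of the real one.

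By Markov's inequality, the returned model has $\mathrm{TV}(P,\hat P)\le1/25$ with probability at least $3/4-o(1)$. Lemma 8 then recovers $S$. Stopping the procedure after ten times its expected running time leaves a success probability above $1/2$. ∎

**Remark 1.** The obstruction is computational rather than statistical. A minimum distance search over the $2^d$ candidate neurons reaches accuracy $\varepsilon$ from $O(d/\varepsilon^2)$ unstimulated sweeps [10]. Open-loop data contain the information, and feedback makes it possible to extract that information efficiently.

**Remark 2.** Stabilizing the loop is not enough. The current of a hard neuron depends only on the voltages of the present round, with incremental gain at most $\lambda+G\eta dT'=O(d^{-109})$. For large $d$, this is less than $\Gamma/2$, where $\Gamma=H^{-6/7}$. Under $u=\Gamma(r-v)$, two trajectories with the same $r$ and $e$ therefore satisfy

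$$|v_{k+1}-v'_{k+1}|\le(1-\Gamma/2)\max_{k-(d+1)T<j\le k}|v_j-v'_j|.$$

Voltage perturbations decay exponentially, and yet Theorem 2 applies. Contraction is the property behind consistency in [8]. Tractability requires more of the feedback than forgetting perturbations.

## 6 Conclusion

We studied neurons with unknown Markov kinetics, under Gaussian current noise, exact voltage measurements, repeatable sweeps and fast sampling. Voltage-clamp at a fixed gain identifies their response to a given stimulus protocol in polynomial time, using only linear least squares. Under the LPN conjecture, open-loop and low-gain experiments cannot do so for the whole class. This gives a precise sense in which feedback is necessary for neuronal system identification.

Several questions remain open. We do not know whether models with independent gates and bounded exponents are also hard in open loop. We have not treated voltage measurement noise or a single recording without resets. Finally, the degree of the polynomial in Theorem 1 would have to be reduced substantially to obtain a laboratory protocol.

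## Appendix A. Proofs

### A.1 Proof of Lemma 3

We first represent $f_k$ in the feature space of $K$. We then bound the error of (12) by that of an explicit, but unimplementable, linear estimator.

**Step 1: representation.** For $z\in\mathbb R$, let $\iota_z(t)=\mathrm{sign}(z)\sqrt{1+t^2}$ for $t$ between $0$ and $z$, and let $\iota_z(t)=0$ otherwise. Then $\langle\iota_z,\iota_{z'}\rangle=\varrho(z,z')$ in $L^2(\mathbb R)$. Put

$$\psi(z)=(1,\sqrt\kappa\,\iota_z)\in\mathbb R\oplus L^2(\mathbb R),\qquad\Psi(\xi)=\psi(\xi_1)\otimes\dots\otimes\psi(\xi_k).$$

Thus $\langle\Psi(\xi),\Psi(\xi')\rangle=K(\xi,\xi')$ and $K(\xi,0)=1$.

Each variable factor $F$ in the product (7) for $f_k(a+\xi)$ is a Lipschitz function of a single coordinate of $\xi$. It satisfies

$$F(z)=F(0)+\int F'(t)(1+t^2)^{-1/2}\iota_z(t)\,dt.$$

Multiplying out gives $f_k(a+\xi)=\langle\Phi,\Psi(\xi)\rangle$. The component of $\Phi$ indexed by $E\subseteq\{1,\dots,k\}$ is the product (7) with the factors in $E$ differentiated, multiplied by $\prod_{j\in E}(\kappa(1+t_j^2))^{-1/2}$.

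The differentiated product is bounded by $G\eta^{|E|}$ if $k\notin E$, and by $\lambda\eta^{|E|-1}$ if $k\in E$. By (6), $\pi\eta^2/\kappa\le1/D$ and $\pi\lambda^2/\kappa\le21D$. Therefore

$$\|\Phi\|^2\le\Big(G^2+\frac{\pi\lambda^2}\kappa\Big)\Big(1+\frac{\pi\eta^2}\kappa\Big)^k\le(G^2+21D)\exp(k/D).\tag{A.1}$$

For weights $w\in\mathbb R^N$, define

$$J(w)=\Big\|\sum_tw_t\Psi(\xi^t)-\Psi(0)\Big\|^2+\|w\|^2=w^\top(\mathbf K+I)w-2\cdot\mathbf 1^\top w+1.$$

Conditionally on the $\xi^t$, the estimator $\sum_tw_ty^t$ has mean square error at most $(1+\|\Phi\|^2)J(w)$. The weights in (12) minimize $J$. It therefore suffices to exhibit weights, depending on the $\xi^t$, with

$$E\,J(w)\le C\exp(3k/D)N^{-1/9}.\tag{A.2}$$

**Step 2: the law of the clamp error.** We have $\xi_{j+1}=b_j+e_j$ for $0\le j<k$, where $b_j=\tilde f_j-f_j(a_{1:j}+\xi_{1:j})$. By (8), (11) and Young's convolution inequality, $\|b\|\le1+\Lambda\|\xi\|$.

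Let $E_0$ denote expectation when $\xi$ is standard Gaussian. The density of that law with respect to the actual law of $\xi$ is

$$\rho=\exp\Big(-\sum_jb_j\xi_{j+1}+\tfrac12\|b\|^2\Big).$$

The variable $\exp(-4\sum_jb_j\xi_{j+1}-8\|b\|^2)$ has $E_0$-mean one. The Cauchy–Schwarz inequality and $40\Lambda^2\le0.4/D$ thus give

$$E_0\rho^2\le\big(E_0\exp(10\|b\|^2)\big)^{1/2}\le\exp(10)\,(1-40\Lambda^2)^{-k/4}\le C\exp(k/D).\tag{A.3}$$

For a standard Gaussian $Z$, we have $E\varrho(Z,Z)<1.4$ and $E\varrho(Z,Z)^2<5$. Hence

$$E_0K(\xi,\xi)^2\le(1+3\kappa)^k\le\exp(k/D).\tag{A.4}$$

**Step 3: removing the smoothing.** We use a weighted sparse expansion in the manner of [22]. Let $p_\ell$ be the density of $\mathcal N(0,4^{-\ell})$ with respect to $\mathcal N(0,1)$. Put $h_0=1$ and $h_\ell=p_\ell-p_{\ell-1}$ for $\ell\ge1$, so that $|h_\ell|\le2^\ell$.

Let $\zeta_\ell=E[h_\ell(Z)\psi(Z)]$. Its first component is $1$ for $\ell=0$ and $0$ otherwise. Since $E\|\iota_{2^{-\ell}Z}\|^2\le2\cdot2^{-\ell}$, its second component has norm at most $4\sqrt\kappa\,2^{-\ell/2}$. Consequently

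$$\sum_{\ell\ge0}\zeta_\ell=\psi(0),\qquad|\langle\zeta_\ell,\zeta_{\ell'}\rangle|\le\mathbf 1_{\{\ell=\ell'=0\}}+16\kappa\,2^{-(\ell+\ell')/2},$$

and the series converges absolutely.

Set $c_0=1$ and $c_\ell=\sqrt D\,2^\ell$ for $\ell\ge1$. For a multi-index $\boldsymbol\ell=(\ell_1,\dots,\ell_k)$, let $c(\boldsymbol\ell)=\prod_jc_{\ell_j}$. For $R\ge1$, define

$$\omega(\xi)=\sum_{c(\boldsymbol\ell)\le R}\ \prod_{j=1}^kh_{\ell_j}(\xi_j).$$

Bounding the indicator of $c(\boldsymbol\ell)\le R$ by $(R/c(\boldsymbol\ell))^2$ gives

$$|\omega|\le R^2\Big(\sum_\ell2^\ell c_\ell^{-2}\Big)^k=R^2(1+1/D)^k.\tag{A.5}$$

The vector $\Psi(0)-E_0[\omega\Psi]$ is the sum of $\zeta_{\ell_1}\otimes\dots\otimes\zeta_{\ell_k}$ over $c(\boldsymbol\ell)>R$. Expand its squared norm as a double sum, and bound each indicator by $(c(\boldsymbol\ell)/R)^{1/4}$. This gives

$$\begin{aligned}\|\Psi(0)-E_0[\omega\Psi]\|^2&\le R^{-1/2}\Big(\sum_{\ell,\ell'}(c_\ell c_{\ell'})^{1/4}|\langle\zeta_\ell,\zeta_{\ell'}\rangle|\Big)^k\\&\le R^{-1/2}\Big(1+16\kappa D^{1/4}\big(\textstyle\sum_\ell2^{-\ell/4}\big)^2\Big)^k\le R^{-1/2}\exp(k/D),\end{aligned}\tag{A.6}$$

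where we used $(\sum_\ell2^{-\ell/4})^2<40$.

**Step 4: comparison weights.** Take $w_t=\omega(\xi^t)\rho(\xi^t)/N$. The sweeps are independent, so

$$E\,J(w)\le\|\Psi(0)-E_0[\omega\Psi]\|^2+\frac1NE_0\big[\omega^2\rho\,(K(\xi,\xi)+1)\big].$$

By (A.3)–(A.6) and the Cauchy–Schwarz inequality, this is at most $C\exp(3k/D)(R^{-1/2}+R^4/N)$. Choosing $R=N^{2/9}$ proves (A.2). Together with (A.1), this proves the lemma. ∎

### A.2 Proof of Lemma 4

Fix $k$ and omit it from the subscripts. For $j<k$, the definitions give

$$A_j(a_j)=Q_j^\top M(a_j)Z_{j-1},\qquad B_j=Q_j^\top Z_j.$$

With $\alpha_0^*=\alpha_0$, it follows that $A_j(a_j)\alpha^*_{j-1}=B_j\alpha_j^*$. Each estimated residual at $\alpha^*$ thus has norm at most $2\mu$. The minimum of (13) is therefore at most $5(k-1)\mu^2$.

Let $\alpha$ be the minimizer, let $\hat r_j$ be its residuals in (13), and put $t_j=q_j(a)^\top Z_j\alpha_j$. Then $t_0=f_k(a_{1:k})$ and $t_{k-1}=\alpha_0^\top A_k(a_k)\alpha_{k-1}$. Since $q_{j-1}(a)^\top=q_j(a)^\top M(a_j)$ and $q_j(a)=Q_j\beta_j$,

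$$|t_{j-1}-t_j|=\big|\beta_j^\top\big(A_j(a_j)\alpha_{j-1}-B_j\alpha_j\big)\big|\le\|\hat r_j\|+\mu\|\alpha_{j-1}\|+\mu\|\alpha_j\|.$$

Also $|t_{k-1}-\hat f_k|\le\mu\|\alpha_{k-1}\|$. Summing and applying the Cauchy–Schwarz inequality,

$$|f_k-\hat f_k|\le\mu+\sum_{j=1}^{k-1}\big(\|\hat r_j\|+2\mu\|\alpha_j\|\big)\le\mu+\sqrt{5(k-1)}\cdot\sqrt{5(k-1)}\,\mu\le5k\mu.\qquad∎$$

### A.3 Proof of Lemma 5

Take any vectors $z^1,\dots,z^{m+1}\in\mathbb R^n$. Let $\Pi$ be the orthogonal projector onto the kernel of the matrix with these columns. Since $\mathrm{tr}(I-\Pi)\le n$, at most $2n$ indices $p$ have $\Pi_{pp}<1/2$. For every other index,

$$z^p=-\sum_{p'\ne p}\frac{\Pi_{p'p}}{\Pi_{pp}}z^{p'},\qquad\sum_{p'\ne p}\frac{\Pi_{p'p}^2}{\Pi_{pp}^2}=\frac{1-\Pi_{pp}}{\Pi_{pp}}\le1.$$

If the vectors are exchangeable, the last one therefore lacks such a representation with probability at most $2n/(m+1)$. Apply this to each of the at most $H^2$ functions $z_j$ and $q_{k,j}$, and take a union bound. ∎

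### A.4 Proof of Lemma 7

By (16) and Lemma 1(2), we may replace the current in each output block by $A\,g_{\chi_S(s)}(v_k)$. This changes the law of the sweep by $2^{-\Omega(d)}$. We generate one round at a time, given the preceding history.

**Reading blocks.** These carry no ionic current, so they can be simulated without knowing $S$. We must make their signs agree with an example without biasing their law.

Draw a fresh example $(s,y)$, and let $J=2d^3$ and $J'=d^3+4d^2$. For $j=1,\dots,d$, do the following.

1. Simulate $J$ independent copies of block $j$ from the present history, and list those whose sign is $s_j$.
2. Draw an index uniformly from $\{1,\dots,J'\}$.
3. If the list has an entry with that index, append that entry to the history. Otherwise abandon the trial and restart the round with a new example.

By Lemma 6 and Hoeffding's inequality, the list is longer than $J'$ with probability at most $\exp(-4d)$. Otherwise, each listed copy is selected with probability exactly $1/J'$. Hence the probability of appending a block in a set $E$ is

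$$\frac J{J'}\,P(\text{block}\in E,\ \text{sign}=s_j\mid\text{history}),$$

up to an error of total mass $2\exp(-4d)$.

Multiply over $j$ and average over $s$. Up to an error $2^{-\Omega(d)}$, one trial produces the true law of the $d$ reading blocks, scaled by the constant

$$\Big(\frac J{2J'}\Big)^d=(1+4/d)^{-d}\ge\exp(-4).$$

Thus $O(1)$ trials suffice in expectation, and the accepted blocks have the correct law up to $2^{-\Omega(d)}$. The procedure never looks at $y$. So $y$ is still $\chi_S(s)$, flipped independently with probability $1/4$.

**Output block.** The amplitude $A$ can be computed from the reading blocks. Let $P_\pm$ be the law of the output block when the current is $A\,g_\pm$. Both laws can be sampled, and their likelihood ratio is given by (2). Define signed measures of total mass one by

$$Q_y=\tfrac12(3P_y-P_{-y}).$$

For $\chi=\chi_S(s)$, we have $\frac34Q_\chi+\frac14Q_{-\chi}=P_\chi$. Sampling from $Q_y$ would therefore give exactly the required law.

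Since $|g_+-g_-|\le2I_0$, the two drifts satisfy $\sum_k\delta_k^2\le4TI_0^2=4d^{-16}$. By (2) and the Gaussian martingale tail bound, the negative part of $Q_y$ has mass at most

$$\tfrac12P_{-y}\big(dP_{-y}/dP_y>3\big)\le\exp(-\Omega(d^{16})).$$

We sample its normalized positive part by proposing from $P_y$ and accepting with probability $(1-\frac13\,dP_{-y}/dP_y)_+$. The overall acceptance probability is at least $2/3$.

Summing the errors over the $d^{17}$ rounds proves the lemma. ∎

### A.5 Proof of Lemma 8

Throughout, the stimulus is zero. Call a round *regular* if $A\ge1/2$ and $|v_k|\le H/2$ during the round.

**Most rounds are regular.** In a reading block, $v$ is a Gaussian random walk. When the last $T'$ steps begin, its conditional variance given the start of the block is $T-T'\ge\Delta^2$. At that moment, $|\sin(\pi v/\Delta)|\ge2d^{-2}$ except with probability $O(d^{-2})$.

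By Kolmogorov's inequality, $v$ then moves by more than $\Delta/(\pi d^2)$ with probability at most $\pi^2T'd^4/\Delta^2=O(d^{-2})$. Outside these two events, the sine keeps its sign and has modulus at least $d^{-2}$. Hence

$$\max\{p_j^+,p_j^-\}\ge1-\exp(-\theta T'd^{-2})=1-\exp(-d).$$

It follows that $A\ge1/2$ with probability $1-O(1/d)$. The total drift of $v$ over the sweep is at most $2I_0H=o(H)$, and the accumulated noise is of order $\sqrt H$. So each round is regular with probability $1-o(1)$, uniformly over the rounds.

**The model predicts parities.** Define the model's *guess* for a round as the sign of $\sum_k\hat f_k(v_{1:k})$ over the output block. In a regular round, (16) gives $\chi_S(s)\,i_k\ge I_0/5$ throughout that block. A wrong or zero guess then forces

$$\sum_{k\in\text{block}}\big(i_k-\hat f_k(v_{1:k})\big)^2\ge TI_0^2/25=d^{-16}/25.$$

By Lemma 1(3), the sum of these squared errors over the whole sweep is at most $40$ with probability at least $0.91$. On that event, at most $1000\,d^{16}$ of the $d^{17}$ rounds are regular and wrongly guessed. The guess for a uniformly chosen round is therefore correct with probability at least $0.91-o(1)$.

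**Guessing at a chosen point.** Given $s\in\{\pm1\}^d$, choose a round uniformly and generate the earlier rounds by Lemma 7. Simulate each reading block $j$ repeatedly until its sign is $s_j$. Simulate the output block with zero ionic current, and compute the guess.

Suppose $s$ is uniform. By Lemma 6, prescribing the signs changes the joint law of the signs and voltages by at most $d\cdot d^{-2}$. By Lemma 1(2), omitting the current changes it by at most $I_0\sqrt T=d^{-8}$. For large $d$, the guess thus equals $\chi_S(s)$ with probability at least $0.9$.

**Recovering $S$.** We use the self-correction of linear functions [5]. Fix $j$, draw $s$ uniformly, and let $s'$ be $s$ with its $j$th sign flipped. Both points are uniform, so both guesses are correct with probability at least $0.8$. In that case their product is $-1$ exactly when $j\in S$.

A majority vote over $d$ independent repetitions decides whether $j\in S$ with error $2^{-\Omega(d)}$. A union bound over $j$ completes the proof. ∎
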